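# Transmission Eigenvalue Moments in Chaotic Cavities with a Non-Integer Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint moments of the transmission eigenvalues of a chaotic cavity with ideal leads are given by rational functions of the channel numbers $(N_1,N_2)$, and can therefore be continued to real $N_1,N_2>0$. For every $\beta>0$, we prove that the continued moments belong to a random positive measure on $(0,1]$ if and only if, up to exchanging the leads, $N_1$ lies in an explicit discrete set and $N_2>N_1-1$. For $\beta\le2$ this set consists of the positive integers $k$. For $\beta>2$ it also contains the numbers $k-2/\beta$, which are realized with an atom at perfect transmission. For $\beta=2$ the averaged moments alone force the same condition. For $\beta=2$ and $N_1=N_2=N>1$, we also find, up to absolute constants, how many averaged moments a positive measure can reproduce. With $0<\varepsilon<1/2$, the answer is $Ne^{1/(2\varepsilon)}$ for $N=k+\varepsilon$ and $N/\sqrt\varepsilon$ for $N=k-\varepsilon$.

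## 1. Introduction

Transport through a chaotic cavity with two ideal leads, carrying $N_1$ and $N_2$ channels, is governed by the transmission eigenvalues $\lambda_j\in[0,1]$. In terms of $p_m=\sum_j\lambda_j^m$, the normalized conductance is $p_1$ and the shot noise is $p_1-p_2$. For $N_1\le N_2$ and Dyson index $\beta$, the joint density of the eigenvalues is proportional to [1, 2]

$$
\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_{j=1}^{N_1}\lambda_j^{\alpha},\qquad \alpha=\tfrac\beta2(N_2-N_1+1)-1. \tag{1}
$$

Vivo and Vivo [3] pointed out that for $\beta=2$ the average density is

$$
\lambda^\mu\sum_{n=0}^{N_1-1}(2n+\mu+1)\,P_n^{(\mu,0)}(1-2\lambda)^2,\qquad \mu=N_2-N_1, \tag{2}
$$

for all channel numbers. They integrated (2) to obtain the averaged moments $\tau_m=\langle p_m\rangle$ exactly.

Such averages are given by rational functions of $(N_1,N_2)$. For example, with $M=N_1+N_2$, the average shot noise is [4]

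$$
\tau_1-\tau_2=\frac{N_1(N_1-1+2/\beta)\,N_2(N_2-1+2/\beta)}{(M-2+2/\beta)(M-1+2/\beta)(M-1+4/\beta)}. \tag{3}
$$

Nothing in (3) requires the channel numbers to be integers. We ask how far the exact formulas can be extended to real $N_1,N_2$ while still describing a positive spectrum.

The closest earlier results are the following.

1. Exact moments were developed further for $\beta=2$ in [5] and for $\beta=1,2,4$ in [6, 7], and joint moments were treated in [8]. Their hypergeometric structure is studied in [9, 10]. Mezzadri and Simm [7] use symplectic moments at half-integer dimension as an algebraic device.
2. For Wishart matrices of a fixed integer size $n$, Gindikin's theorem [11] allows exactly the degrees of freedom $\{0,1,\dots,n-1\}\cup(n-1,\infty)$. Related results for matrix beta distributions are in [12]. There the number of eigenvalues is an integer from the outset. The $z$-measures [13] continue this number too, but they involve two species of particles and a different notion of positivity.
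3. Symplectic conductors with an odd number of modes have a perfectly conducting channel [14].
4. For independent Brownian particles, Konarovskyi, Lehmann and von Renesse [15] showed that the equation for the empirical measure has solutions only when the particle number is an integer.

Define

$$
\mathcal N_\beta=\begin{cases}\{1,2,3,\dots\},&0<\beta\le2,\\[2pt] \{1,2,3,\dots\}\cup\{k-2/\beta:\ k=1,2,\dots\},&\beta>2,\end{cases}
$$

and consider, for real $N_1,N_2>0$, the condition

$$
\big(N_1\in\mathcal N_\beta\ \text{ and }\ N_2>N_1-1\big)\quad\text{or}\quad\big(N_2\in\mathcal N_\beta\ \text{ and }\ N_1>N_2-1\big). \tag{4}
$$

This paper has three aims.

- For every $\beta>0$, we show that the continued joint moments belong to a random positive measure on $(0,1]$ exactly when (4) holds. The measure is not assumed to be atomic or of finite mass (Section 2).
- For $\beta=2$, we show that the sequence $\tau_m$ of [3] already forces (4), through its behaviour as $m\to\infty$ (Section 3).
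- We give a lower bound, for all $\beta>0$, on the number of moments $\tau_1,\tau_2,\dots$ that a positive measure can match. For $\beta=2$ and $N_1=N_2=N>1$ with $2N\notin\mathbb Z$, we determine this number up to absolute constants (Section 4).

From now on we write $a=N_1$, $b=N_2$, $M=a+b$, $\theta=\beta/2$ and $\alpha=\theta(b-a+1)-1$.

## 2. A classification of the admissible channel numbers

For a positive measure $L$ on $(0,1]$, put $p_m=\int x^m\,dL$ for $m\ge1$. Let

$$
T_m=\big(\theta M+(1-\theta)m\big)p_m+\theta\sum_{i=1}^{m-1}p_ip_{m-i}-\theta ab,
$$

and let $D_m$ be the derivation on polynomials in $p_1,p_2,\dots$ given by $D_mp_k=k(p_k-p_{k+m})$. We use the loop equations

$$
\langle T_m\Phi\rangle=\langle D_m\Phi\rangle,\qquad m\ge1, \tag{5}
$$

where $\Phi$ is any such polynomial. They come from a standard integration by parts, as in Aomoto's treatment of the Selberg integral [16].

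**A family of solutions.** Let $a\in\mathcal N_\beta$ and $b>a-1$. Write $a=n+r$, where $n\ge0$ is an integer and either $r=0$, or $\theta>1$ and $r=1-1/\theta$. Set

$$
L=r\delta_1+\sum_{j=1}^n\delta_{x_j},\qquad P(x)=\prod_{j<k}|x_j-x_k|^\beta\prod_{j=1}^nx_j^\alpha(1-x_j)^{\beta r}, \tag{6}
$$

and draw $x\in(0,1)^n$ with density proportional to $P$. For $r=0$ this is (1).

Take $\xi(x)=x-x^{m+1}$. Since $L$ has mass $a$, expanding in powers gives

$$
-T_m=\theta\iint\frac{\xi(x)-\xi(y)}{x-y}\,dL\,dL+(1-\theta)\int\xi'\,dL+\alpha\int\frac{\xi(x)}x\,dL,
$$

where the quotient equals $\xi'$ on the diagonal. The atom at $1$ contributes $\beta r\sum_j\xi(x_j)/(x_j-1)$ through the cross terms. Its remaining contribution is $r(\theta r+1-\theta)\xi'(1)=0$. Hence

$$
D_m\Phi-T_m\Phi=\frac1P\sum_{j=1}^n\partial_j\big(\xi(x_j)\,\Phi P\big). \tag{7}
$$

This pointwise identity holds for every real $b$. When $b>a-1$ we have $\alpha>-1$, so the boundary terms vanish on integration, and (5) follows.

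**The continuation.** Give $p_m$ the weight $m$. Write each monomial of weight $d$ as $p_m\Phi$ in one fixed way, and apply (5). The vector $X_d$ of averages of these monomials then satisfies

$$
(\theta M\,I+K_d)X_d=\text{terms of lower weight}.
$$

Here the matrix $K_d$ does not depend on $(a,b)$, and the coefficients on the right are polynomials in $ab$. Starting from $\langle1\rangle=1$, this defines every joint moment as a symmetric rational function of $(a,b)$.

Each of these functions agrees with the average over (1) at all integer pairs with $M$ large enough, and this property determines it. It follows that the rational functions satisfy all the equations (5) identically.

Call $(a,b)$ *regular* if all the matrices $\theta MI+K_d$ are invertible. This excludes only countably many values of $M$. At a regular pair, the *continued moments* are the values of the rational functions. At any other pair, we allow any finite limit of these values along a sequence of regular pairs. In both cases (5) holds.

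We call $(a,b)$ *admissible* if some random positive measure on $(0,1]$ has these continued moments as the expectations of all products $p_{m_1}\cdots p_{m_k}$. By uniqueness at regular pairs and continuity in $b$, the family (6) shows that **every pair satisfying (4) is admissible**.

We turn to the converse. In Steps 1–3 we assume only that $L$ reproduces the continued moments with at most four factors. In particular $\langle p_1^4\rangle<\infty$.

For $z,w\notin[0,1]$ define

$$
G(z)=\int\frac{x\,dL}{z-x},\qquad E(z,w)=\frac{zw}{z-1}\int\frac{x(1-x)\,dL}{(z-x)(w-x)^2},
$$

$$
Y(z)=\theta\Big(G(z)^2+MG(z)-\frac{ab}{z-1}\Big)-(1-\theta)zG'(z).
$$

For $|z|,|w|>1$ we have $Y(z)=\sum_mT_mz^{-m}$ and $E(z,w)=\sum_mz^{-m}D_mG(w)$. Thus (5) gives, for every polynomial $h$ of degree at most two,

$$
\big\langle Y(z)\,h(G(w))\big\rangle=\big\langle E(z,w)\,h'(G(w))\big\rangle. \tag{8}
$$

The quantities being averaged are bounded, locally uniformly in $z$ and $w$, by a multiple of $(1+p_1)^4$. So (8) extends analytically to all $z,w\notin[0,1]$.

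**Step 1: inside $(0,1)$ there are only unit atoms.** Let $\chi\ge0$ be continuous with compact support in $(0,1)$, and put $z=u+i\delta$. For $k,l\ge1$ and real points $x_i,y_j$, consider

$$
\delta^{k+l-1}\int\frac{\chi(u)\,du}{\prod_{i=1}^k(z-x_i)\prod_{j=1}^l(\bar z-y_j)}. \tag{9}
$$

Bound all but two of the reciprocal factors by $1/\delta$. The Cauchy–Schwarz inequality then bounds (9) in modulus by $\pi\max\chi$. If two of the points differ, keeping their two factors shows that (9) is $O(\delta\log(1/\delta))$.

If all the points equal $x$, then (9) tends to $I_{kl}\chi(x)$ as $\delta\downarrow0$, where $I_{kl}=\int_{\mathbb R}(t+i)^{-k}(t-i)^{-l}dt$. By residues,

$$
I_{21}=-I_{12}=-\frac{i\pi}2,\qquad I_{22}=-2I_{13}=\frac\pi2 .
$$

Now put $w=\bar z$ in (8) and integrate against $\chi(u)\,du$. First take $h(G)=G$ and multiply by $\delta^2$. Then take $h(G)=G^2$ and multiply by $\delta^3$.

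In both cases the terms of $Y$ containing $M$ and $ab$ contribute $O(\delta)$. The prefactors $z$ and $z\bar z/(z-1)$ may be replaced by their values at $\delta=0$, again with error $O(\delta)$. Let $x_j$ be the atoms of $L$ in $(0,1)$ and $\kappa_j$ their masses. Dominated convergence gives

$$
\Big\langle\sum_j\chi(x_j)x_j^3\,\kappa_j^2(\theta\kappa_j+1-\theta)\Big\rangle=\Big\langle\int\chi(x)x^3\,dL\Big\rangle, \tag{10}
$$

$$
\Big\langle\sum_j\chi(x_j)x_j^4\,\kappa_j^3(\theta\kappa_j+1-\theta)\Big\rangle=\Big\langle\sum_j\chi(x_j)x_j^4\,\kappa_j^2\Big\rangle. \tag{11}
$$

Replace $\chi$ by $\chi/x$ in (11) and subtract (10). If $L_c$ denotes the non-atomic part of $L$, the result is

$$
\Big\langle\sum_j\chi(x_j)x_j^3\,\kappa_j(\kappa_j-1)^2(\theta\kappa_j+1)\Big\rangle+\Big\langle\int\chi(x)x^3\,dL_c\Big\rangle=0. \tag{12}
$$

Every term is nonnegative. Letting $\chi$ increase to $1$ on $(0,1)$, we find that almost surely $L_c=0$ and all $\kappa_j=1$. (The roots $1$ and $-1/\theta$ in (12) correspond to the two screening charges of Dotsenko and Fateev [17]. Positivity excludes the second.)

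**Step 2: the atom at $1$.** Let $r=L(\{1\})$. As $m\to\infty$, we have $p_m\downarrow r$ and $T_m/m\to r(\theta r+1-\theta)$. Take $\Phi=1$ and $\Phi=p_m$ in (5), divide by $m$, and use dominated convergence. This gives

$$
\langle r(\theta r+1-\theta)\rangle=\langle r^2(\theta r+1-\theta)\rangle=0 .
$$

Therefore $\langle r(\theta r+1-\theta)^2\rangle=0$. Almost surely, either $r=0$, or $\theta>1$ and $r=1-1/\theta$.

**Step 3: the total mass.** Put

$$
S_\delta=-G(-\delta)=\int\frac{x\,dL}{x+\delta},\qquad B_\delta=\int\frac{\delta x\,dL}{(x+\delta)^2}\le S_\delta .
$$

Then

$$
Y(-\delta)=\theta\Big(S_\delta^2-MS_\delta+\frac{ab}{1+\delta}\Big)-(1-\theta)B_\delta,\qquad |E(-\delta,-\delta)|\le B_\delta .
$$

Equation (8) with $z=w=-\delta$ and $h(G)=G^2$ gives $\langle S_\delta^4\rangle\le C(1+\langle S_\delta^3\rangle)$, with $C$ independent of $\delta$. So $\langle S_\delta^4\rangle$ is bounded. As $\delta\downarrow0$, $S_\delta$ increases to the total mass $S$ of $L$. Hence $\langle S^4\rangle<\infty$, and $B_\delta\to0$ almost surely.

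Now take $h(G)=(G+a)(G+b)$ and let $\delta\downarrow0$. We obtain

$$
\big\langle(S-a)^2(S-b)^2\big\rangle=0 .
$$

Thus $S\in\{a,b\}$ almost surely. By Steps 1 and 2, also $S\in\mathcal N_\beta$. Hence at least one of $a,b$ belongs to $\mathcal N_\beta$.

**Step 4: the inequality.** Suppose now that $L$ reproduces all the continued moments. If both $a$ and $b$ lie in $\mathcal N_\beta$, then (4) holds with the smaller of the two as the discrete one.

Otherwise, say only $a$ does. Then $S=a$ almost surely, so $L=r\delta_1+\sum_{j=1}^n\delta_{x_j}$ with $n=\lfloor a\rfloor$, $r=a-n$ and distinct $x_j\in(0,1)$. If $n=0$, then $b>0>a-1$.

If $n\ge1$, let $e_k$ be the elementary symmetric polynomials of the $x_j$. By (5) and (7), the average of $P^{-1}\sum_j\partial_j(\xi(x_j)\Phi P)$ vanishes for every symmetric polynomial $\Phi$ and every polynomial $\xi$ with $\xi(0)=\xi(1)=0$. Apply this term by term to

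$$
(1-x_j)e_n=\sum_{k=0}^{n-1}x_j(1-x_j)(-x_j)^k\,e_{n-1-k}.
$$

The result is

$$
(\alpha+1)\Big\langle e_n\sum_j\frac{1-x_j}{x_j}\Big\rangle=n\big(1+\beta r+\theta(n-1)\big)\langle e_n\rangle .
$$

Both averages are finite and positive. So $\alpha>-1$, which means $b>a-1$. We have proved the following.

**Theorem 1.** *Let $\beta>0$ and $N_1,N_2>0$. The pair $(N_1,N_2)$ is admissible if and only if (4) holds, and it is then realized by (6), with the leads exchanged if necessary. If neither $N_1$ nor $N_2$ lies in $\mathcal N_\beta$, no random positive measure on $(0,1]$ reproduces even the continued moments with at most four factors.*

The non-integer solutions can be compared with known formulas.

1. For $N_1=1-2/\beta$, the measure (6) is a single atom at $\lambda=1$, which is noiseless. This accounts for the factor $N_1-1+2/\beta$ in (3).
2. For $\beta=4$ and $N_1=3/2$, (6) gives $\tau_1=\frac12+\frac{2N_2-1}{2N_2+2}=\frac{3N_2}{2N_2+2}$. This agrees with the usual conductance $N_1N_2/(M-1+2/\beta)$.
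3. For $\beta=4$, the atom has the weight of half a Kramers pair. It matches the perfectly conducting channel of [14].

## 3. A second obstruction, from the averaged moments at $\beta=2$

Let $\beta=2$, and write

$$
f_{a,b}(s)={}_2F_1(a,b;a+b;s),\qquad v=\frac{a^2b^2}{M^2(M^2-1)}.
$$

We need two generating functions. For integer channel numbers, identities of this kind are known [9, 10]. We include a short derivation.

Take integers $a\le b$. Let $y_n$ be the monic orthogonal polynomials for the weight $x^\mu$ on $[0,1]$, let $h_n$ be their squared norms, and put $q_n(z)=\int_0^1x^\mu y_n(x)(z-x)^{-1}dx$. With $s=1/z$, the classical formulas for Jacobi functions give $h_a/h_{a-1}=v$ and

$$
y_n(z)=z^nf_{-n,-n-\mu}(s),\qquad q_n(z)=h_nz^{-n-1}f_{n+1,n+\mu+1}(s),
$$

where the first series stops at $s^n$.

Equation (5) for $T_1$ with $\Phi=p_m$ says that $m(\tau_m-\tau_{m+1})=M\operatorname{Cov}(p_1,p_m)$. By the determinantal structure and the three-term recurrence, this covariance equals $h_{a-1}^{-1}\int_0^1x^{m+\mu}y_ay_{a-1}\,dx$. Orthogonality gives

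$$
\int_0^1\frac{x^\mu y_ay_{a-1}}{z-x}\,dx=y_a(z)q_{a-1}(z)-h_{a-1}=y_{a-1}(z)q_a(z). \tag{13}
$$

Therefore

$$
\sum_{m\ge1}m(\tau_m-\tau_{m+1})s^{m+1}=M\big(f_{a,b}\,f_{-a,-b}-1\big). \tag{14}
$$

Similarly, by the Christoffel–Darboux formula and orthogonality, the Cauchy transform of (2) is $(y_a'q_{a-1}-y_{a-1}'q_a)/h_{a-1}$. Combining this with (13) gives

$$
\sum_{m\ge1}\tau_ms^m=-s\,f_{-a,-b}'\,f_{a,b}+vs^2\,(sf_{1-a,1-b})'\,f_{a+1,b+1}. \tag{15}
$$

Each Taylor coefficient of (14) and (15) is an identity between rational functions, valid for all large integers $a\le b$. So both formulas hold for all real $a,b>0$ with $M\notin\mathbb Z$.

If $M\in\mathbb Z$ and $a\notin\mathbb Z$, the coefficient of $s^{M+1}$ in (14) diverges and no continuation exists. If $M$ and $a$ are both integers, we are in the physical case. We therefore assume $M\notin\mathbb Z$ and put

$$
\eta=\frac{\sin\pi a\,\sin\pi b}{\sin\pi M}.
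$$

**The case $\eta\ne0$.** Let $A_{a,b}=\Gamma(a+b)/(\Gamma(a)\Gamma(b))$. The reflection formula gives

$$
A_{a,b}A_{-a,-b}=v\,A_{1-a,1-b}A_{a+1,b+1}=-\frac{ab\,\eta}{\pi M}. \tag{16}
$$

The coefficient of $s^k$ in $f_{a,b}$ is $A_{a,b}/(k+1)+O((k+1)^{-2})$, and likewise for $f_{-a,-b}$. Convolving the two sequences in (14), we get

$$
\tau_m-\tau_{m+1}=-\frac{2ab\,\eta}{\pi}\,\frac{\log m}{m^2}+O(m^{-2}). \tag{17}
$$

In particular $\tau_m$ has a finite limit.

To find the limit, let $s\uparrow1$. With $\psi=\Gamma'/\Gamma$, and up to errors $O((1-s)|\log(1-s)|)$, one has [18, §15.8]

$$
f_{a,b}=-A_{a,b}\big[\log(1-s)+\psi(a)+\psi(b)-2\psi(1)\big],\qquad (1-s)f_{a,b}'=A_{a,b}.
$$

Multiply (15) by $1-s$. By (16) the logarithms cancel. Since $\psi(a+1)-\psi(a)=1/a$, Abel's theorem gives

$$
\lim_{m\to\infty}\tau_m=\frac{ab\,\eta}{\pi M}\Big(\frac1a+\frac1b\Big)=\frac\eta\pi. \tag{18}
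$$

The moments of a positive measure on $(0,1]$ are nonnegative and nonincreasing. If $\eta<0$, the first property fails by (18). If $\eta>0$, the second fails by (17).

**The case $\eta=0$.** Say $a$ is an integer, so that $b$ is not. Write (2) as $x^\mu\sum_jc_jx^j$. By rationality in $b$, the formula of [3],

$$
\tau_m=\sum_j\frac{c_j}{\mu+m+j+1},
$$

remains valid. In particular $\tau_m=O(1/m)$. If $b>a-1$, then (2) is a positive density with these moments.

Suppose instead that $b<a-1$. A measure on $(0,1]$ with moments $\tau_m$ must still have the density (2). Indeed, after multiplication by a high power of $x$, the two are finite signed measures with the same moments. But a telescoping sum gives

$$
c_0=\sum_{n=0}^{a-1}(2n+\mu+1)\binom{n+\mu}{n}^2=(\mu+1)\binom{b}{a-1}^2<0,
$$

so (2) is negative near $0$. This completes the proof of the next statement.

**Theorem 2.** *Let $\beta=2$, $N_1,N_2>0$ and $N_1+N_2\notin\mathbb Z$. As $m\to\infty$,*

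$$
\tau_m=\frac{\sin\pi N_1\,\sin\pi N_2}{\pi\sin\pi(N_1+N_2)}\Big(1-2N_1N_2\frac{\log m}{m}\Big)+O\Big(\frac1m\Big).
$$

*The sequence $(\tau_m)_{m\ge1}$ is the moment sequence of a positive measure on $(0,1]$ if and only if (4) holds.*

As a check, the coefficient of $s^2$ in (14) gives $\tau_1-\tau_2=Mv$, which is (3) at $\beta=2$.

## 4. The number of moments that can be matched

Let $m^*$ be the supremum of all $m$ for which $\tau_1,\dots,\tau_m$ are the moments of a positive measure on $(0,1]$.

**A lower bound for every $\beta$.** We use two known facts.

1. The $m$-th moment of a probability measure on $[0,1]$ is a universal polynomial $\Pi_m$ in its first $m$ canonical moments $c_1,\dots,c_m$. Every point of $(0,1)^m$ occurs as such a vector [19].
2. Take integers $a\le b$, and attach to the eigenvalues (1) a Dirichlet$(\theta,\dots,\theta)$ vector of weights, independent of them. Killip and Nenciu [20] showed, in the equivalent language of Verblunsky coefficients, that the canonical moments $c_1,\dots,c_{2a-1}$ of the resulting measure are independent, with
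$$
c_{2k-1}\sim\mathrm{Beta}\big(\theta(b-k+1),\,\theta(a-k)+1\big),\qquad c_{2k}\sim\mathrm{Beta}\big(\theta(a-k),\,\theta(b-k)+1\big).
$$

Each weight has mean $1/a$, so $\tau_m=a\,\mathbb E\,\Pi_m(c_1,\dots,c_m)$ for $m<2a$. This is an identity between rational functions of $(a,b)$.

For real $a\le b$, the Beta parameters of $c_1,\dots,c_m$ are all positive when $m\le2\lceil a\rceil-2$. The vector $(\tau_1,\dots,\tau_m)/a$ is then an average of moment vectors of probability measures on $[0,1]$. By convexity it is itself such a vector. An atom at $0$ can be discarded, and so

$$
m^*\ge2\lceil\min(N_1,N_2)\rceil-2. \tag{19}
$$

**The symmetric unitary cavity.** Now let $\beta=2$ and $a=b=N>1$ with $2N\notin\mathbb Z$. Then (19) gives $m^*\ge N$. Put $t=\tan\pi N$. In the rest of the paper all constants are absolute, including those in $O(\cdot)$ and $\asymp$.

Appendix A gives an explicit integrable function $\rho(x)=\rho(1-x)$ such that

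$$
\tau_m=\Lambda(x^m)\quad(m\ge1),\qquad \Lambda(g):=\frac t{2\pi}\,g(1)+\int_0^1g\rho\,dx. \tag{20}
$$

Put $x=\cos^2(\varphi/2)$ for $0<\varphi<\pi$, and let $\hat\varphi=\min(\varphi,\pi-\varphi)$. Appendix B shows that

$$
\rho\,|dx|=\omega(\varphi)\Big[1+\frac{2t}\pi\big(\log\min(1,N\hat\varphi)+O(1)\big)\Big]d\varphi,\qquad \omega\asymp N^2\min(\hat\varphi,1/N). \tag{21}
$$

Let $C_0$ bound the $O(1)$ term. For $t>0$, set $\varphi_0=N^{-1}e^{-\pi/(2t)}$. The bracket in (21) then becomes

$$
\frac{2t}\pi\Big(\log\frac{\min(\hat\varphi,1/N)}{\varphi_0}+O(1)\Big). \tag{22}
$$

**Lower bounds.** Suppose that $\Lambda(g)\ge0$ for every polynomial $g$ of degree at most $m$ that is nonnegative on $[0,1]$. By duality for the truncated moment problem on a compact interval, $\Lambda$ is then represented up to degree $m$ by a positive measure. So $m^*\ge m$.

Let $g$ be such a polynomial, with maximum $1$ on $[0,1]$, and let $m\ge N$. Bernstein's inequality gives $|dg/d\varphi|\le m$. Hence $g\ge1/2$ on an interval $I$ of length $1/(4m)$ on which $\hat\varphi\ge1/(4m)$. It follows that

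$$
\int_Ig\,\omega\,d\varphi\ge cN^2/m^2.
$$

Below, $c_1$ denotes a sufficiently small constant.

*Let $t<0$ and $N\le m\le c_1N|t|^{-1/2}$.* Then $|t|\le c_1^2$, so the bracket in (21) is at least $1/2$. Thus

$$
\Lambda(g)\ge \frac{cN^2}{2m^2}-\frac{|t|}{2\pi}\ge0 .
$$

*Let $t>0$ and $N\le m\le c_1/\varphi_0$.* Then (22) is at least $t$ on $I$, and it can be negative only where $\hat\varphi<e^{C_0}\varphi_0$. The atom in (20) is positive, so

$$
\Lambda(g)\ge\frac{ctN^2}{m^2}-CtN^2\int_0^{e^{C_0}\varphi_0}\varphi\log\frac{e^{C_0}\varphi_0}{\varphi}\,d\varphi\ge tN^2\Big(\frac c{m^2}-C'\varphi_0^2\Big)\ge0 .
$$

When the stated range contains no integer $m$, we use $m^*\ge N$ instead. In all cases, $m^*\ge cN(1+|t|^{-1/2})$ for $t<0$, and $m^*\ge c/\varphi_0$ for $t>0$.

**Upper bounds.** If $g\ge0$ on $[0,1]$, $g(0)=0$ and $\Lambda(g)<0$, then $m^*<\deg g$. We build such polynomials from the Jackson kernel

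$$
J=\Big(\frac{\sin(m\varphi/2)}{m\sin(\varphi/2)}\Big)^4.
$$

It is a polynomial in $x$ of degree $2m-2$ and equals $1$ at $x=1$. It satisfies $J\le C(1+m\hat\varphi)^{-4}$ everywhere, and $J\ge c$ for $\varphi\le1/m$.

*Let $t<0$.* Take $g=xJ$ with $m\ge N$. By (21),

$$
\Lambda(g)\le-\frac{|t|}{2\pi}+C\frac{N^2}{m^2}\Big(1+|t|+|t|\log\frac mN\Big).
$$

This is negative once $m/N\ge C'(1+|t|^{-1/2})$.

*Let $t>0$.* Take $g=x(1-x)J^2$, which vanishes at the atom. Suppose that $K:=\log(m\varphi_0)-C_0$ is positive, so that $m\ge N$. Then (22) is at most $(2t/\pi)(\log(m\hat\varphi)-K)$.

We have $g\le C\hat\varphi^2(1+m\hat\varphi)^{-8}$ everywhere, and $g\ge c\varphi^2$ for $\varphi\le1/m$. Therefore

$$
\Lambda(g)\le tN^2m^{-4}(C-cK),
$$

which is negative once $m\ge C'/\varphi_0$.

Both test polynomials have degree below $4m$, so the upper and lower bounds match. Finally, for $0<\varepsilon<1/2$,

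$$
\frac\pi2\cot\pi\varepsilon=\frac1{2\varepsilon}+O(1),\qquad 1+(\cot\pi\varepsilon)^{1/2}\asymp\varepsilon^{-1/2}.
$$

We have proved the following.

**Theorem 3.** *The bound (19) holds for all $\beta>0$ and $N_1,N_2>0$. If $\beta=2$ and $N_1=N_2=N>1$, then for integer $k$ and $0<\varepsilon<1/2$,*

$$
m^*\asymp\begin{cases}N\,e^{1/(2\varepsilon)},&N=k+\varepsilon,\\[2pt] N/\sqrt{\varepsilon},&N=k-\varepsilon,\end{cases}
$$

*with constants independent of $k$ and $\varepsilon$.*

Formula (20) explains the asymmetry. Just below an integer, the atom at $\lambda=1$ is negative, and polynomials of moderate degree detect it. Just above an integer the atom is positive, and the density is negative only in exponentially thin layers at the two edges.

## 5. Conclusions

For every $\beta>0$, the exact joint moments of a cavity with ideal leads extend to a random positive measure precisely on the half-lines (4). The discreteness of the spectrum, and of one channel number, follows from positivity and the moments with at most four factors. The only non-integer values of that channel number are $k-2/\beta$ with $\beta>2$.

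For $\beta=2$, the averaged moments of [3] suffice to reach the same conclusion. For equal leads just above an integer, however, exponentially many of them are needed. We have not determined whether the averaged moments alone force (4) when $\beta\ne2$.

## Appendix A. The signed density for $N_1=N_2$

Let $P_\nu$ and $Q_\nu$ be the Legendre functions, and let $\mathsf Q_\nu$ be the function of the second kind on $(-1,1)$. We use the standard relations [18, Ch. 14]

$$
f_{\nu,\nu}(1/z)=2A_{\nu,\nu}z^\nu Q_{\nu-1}(2z-1),\qquad Q_{-N-1}=Q_N-\pi\cot(\pi N)P_N,
$$

and $Q_\nu(y+i0)=\mathsf Q_\nu(y)-\frac{i\pi}2P_\nu(y)$ for $-1<y<1$. Since $\eta=t/2$, (16) gives, with $y=2z-1$,

$$
f_{N,N}f_{-N,-N}=-\frac{Nt}\pi\,Q_{N-1}(y)Q_{-N-1}(y)=NQ_{N-1}(y)\Big(P_N(y)-\frac t\pi Q_N(y)\Big).
$$

This function of $z$ is analytic off $[0,1]$ and equals $1$ at infinity. The middle expression is a series in $y^{-2}$, so it is invariant under $z\to1-z$. Its singularity at $z=1$ is at most a squared logarithm, and by symmetry so is the one at $z=0$.

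It therefore equals $1+\int_0^1W(x)(z-x)^{-1}dx$, where $W(1-x)=-W(x)$ and

$$
W(x)=\frac N2\Big[P_NP_{N-1}-\frac t\pi\big(P_N\mathsf Q_{N-1}+P_{N-1}\mathsf Q_N\big)\Big](2x-1).
$$

Put

$$
F(x)=2N\int_x^1W,\qquad \rho(x)=\frac{F(x)}{x(1-x)}.
$$

Then $\rho(1-x)=\rho(x)$, and $\rho$ has at most logarithmic singularities at the endpoints. By (14) and an integration by parts, $\tau_m-\tau_{m+1}=\int_0^1x^{m-1}F\,dx$. Summing over $m$ and using (18) proves (20).

To evaluate $\rho$, take $u_\nu=P_\nu(\cos\varphi)$ and set

$$
U=\frac{u_{N-1}+u_N}2,\qquad V=\cot\frac\varphi2\cdot\frac{u_{N-1}-u_N}2 .
$$

Define $\tilde U,\tilde V$ in the same way from $\mathsf Q_\nu(\cos\varphi)$. By the differentiation formulas for Legendre functions, both pairs solve

$$
U'=-NV,\qquad V'=NU-\frac V{\sin\varphi}, \tag{23}
$$

where primes denote derivatives in $\varphi$.

For every solution of (23) one checks that $\frac d{dx}\big[(1-x)(U^2+V^2)\big]=-u_Nu_{N-1}$. Polarize this identity and integrate from $x=1$, where the boundary terms vanish. The result is

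$$
\rho(x)=\frac{N^2}x\Big[U^2+V^2-\frac{2t}\pi\big(U\tilde U+V\tilde V\big)\Big]. \tag{24}
$$

For integer $N$ we have $t=0$, and (24) reduces to the density of Baranger and Mello [21], recovered in Appendix B of [3].

## Appendix B. A uniform estimate of the density

By symmetry it is enough to treat $0<\varphi\le\pi/2$. Put $\zeta=U+iV$, $\tilde\zeta=\tilde U+i\tilde V$ and $R=\operatorname{Re}(\tilde\zeta/\zeta)$. Then (24) reads

$$
\rho=\frac{N^2|\zeta|^2}{x}\Big(1-\frac{2t}{\pi}R\Big).
$$

Since $|dx|=\frac12\sin\varphi\,d\varphi$, the estimate (21) follows once we prove

$$
|\zeta|^2\asymp\frac1{1+N\varphi},\qquad R=-\log\min(1,N\varphi)+O(1). \tag{25}
$$

**The range $\varphi\le1/N$.** By (23), $|\zeta|$ decreases from the value $1$ at $\varphi=0$, and

$$
V(\varphi)=N\cot\frac\varphi2\int_0^\varphi U(\phi)\tan\frac\phi2\,d\phi .
$$

Convexity of the tangent gives $|V|\le N\varphi/2$, and hence $1-N^2\varphi^2/4\le U\le1$. Substituting back, we get $V=\frac12N\varphi\,(1+O(N^2\varphi^2))$. In particular $|\zeta|\asymp1$.

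As $\varphi\to0$ [18, §14.8],

$$
\mathsf Q_\nu(\cos\varphi)=-\log\sin(\varphi/2)+\psi(1)-\psi(\nu+1)+o(1).
$$

This fixes the Wronskian of (23) as $U\tilde V-V\tilde U=\cot(\varphi/2)/(2N)$. It also gives

$$
\lim_{\varphi\to0}\big(R+\log N\varphi\big)=\log2N+\psi(1)-\frac{\psi(N)+\psi(N+1)}2+\frac12=O(1).
$$

Differentiating $\tilde\zeta/\zeta$ with (23) and inserting the Wronskian, we find

$$
R'=-\frac{UV}{2N\sin^2(\varphi/2)\,|\zeta|^4}=-\frac1\varphi+O(N^2\varphi).
$$

This proves (25) for $\varphi\le1/N$. Since $\operatorname{Im}(\tilde\zeta/\zeta)$ is the Wronskian divided by $|\zeta|^2$, we also get $|\tilde\zeta(1/N)|=O(1)$.

**The range $1/N\le\varphi\le\pi/2$.** Write $\zeta=|\zeta|e^{i\sigma}$. By (23),

$$
(\log|\zeta|^2)'=\frac{\cos2\sigma-1}{\sin\varphi},\qquad \sigma'=N-\frac{\sin2\sigma}{2\sin\varphi}.
$$

Consequently

$$
\Big(\log\big(|\zeta|^2\tan\tfrac\varphi2\big)-\frac{\sin2\sigma}{2N\sin\varphi}\Big)'=O\Big(\frac1{N\varphi^2}\Big).
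$$

Integrating from $1/N$ gives $|\zeta|^2\asymp1/(N\varphi)$. The same computation applies to $\tilde\zeta$ and gives $|\tilde\zeta|^2=O(1/(N\varphi))$. Hence $R=O(1)$ in this range, and (25) is proved.
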